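# The computational price of misspecification in density estimation under independence structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d$-dimensional density that is only close to a product over an unknown partition of the features into blocks of size at most $k$. Let $\epsilon$ be its squared Hellinger distance to a product of $\beta$-Hölder factors bounded above and below. We construct a polynomial-time estimator that returns a partition and, without knowing $\epsilon$ or $\beta$, has squared Hellinger loss
$$\epsilon+d\,n^{-\frac{2\beta}{2\beta+k}}+d\,(\epsilon^2/n)^{\frac{2\beta}{4\beta+k}}$$
up to constants and logarithms. The first two terms form the minimax risk. The third disappears with unlimited computation, and we match it with a lower bound for low-degree statistics. On finite alphabets, the estimator is within a factor $O(k^7)$ of the best independence structure for every distribution, once $n$ exceeds about $d^2$ for fixed accuracy and alphabet.

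## 1 NOTATIONS

We write $[d]=\{1,\dots,d\}$. The nonempty subsets of $[d]$ with at most $k$ elements form $\mathrm{Set}_d^k$, of cardinality $S_d^k$. The partitions of $[d]$ into such subsets form $\mathrm{Part}_d^k$.

Densities live on $[0,1]^d$, or on $[q]^d$ with $q\ge2$ and the counting measure. The marginal of $f$ on $S$ is $f_S$, and $f_{\mathcal P}=\prod_{S\in\mathcal P}f_S$. The model $\mathcal D_d^k$ consists of the densities with $f=f_{\mathcal P}$ for some $\mathcal P\in\mathrm{Part}_d^k$.

The Hellinger distance is given by $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\le2$. Its square is at most $\int|p-p'|$ and at most $\mathrm{KL}(p\|p')$. It does not increase under Markov kernels, in particular under marginalization. The quantity $1-H^2/2$ is multiplicative over products, so $H^2$ is subadditive.

We observe two independent iid samples $W_1,\dots,W_n$ and $Z_1,\dots,Z_n$ from $f$. We fix $\delta\in(0,1)$ and put $\ell=\log(4nS_d^k/\delta)$.

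The constants $C,c>0$ change from line to line. They are universal on finite alphabets. On $[0,1]^d$ they may depend on $k$ and on the parameters $A,\beta,L,r$ of section 4.1, but never on $d,n,\epsilon$. Running times count arithmetic operations, square roots included.

## 2 INTRODUCTION

### 2.1 Independence structure and ISDE

**Independence structure.** Lepski [14] and Rebelles [18] showed that on $\mathcal D_d^k$ the rates of density estimation are governed by $k$ rather than $d$. Their procedures compare all the candidate partitions.

**ISDE.** Pujol [16] proposed to estimate only the $S_d^k$ small marginals, to score them by held-out likelihood, and to select the partition by integer programming. Suppose the marginals of $f$ are bounded above and below, are $\beta$-Hölder with $\beta\le2$, and satisfy a boundary condition. The main result of [17] is then, up to logarithms,
$$\mathrm{KL}(f\|\hat f)\le \mathrm{KL}(f\|f_{\mathcal P_*})+C\,d\,n^{-\frac{\beta}{2\beta+k}},\tag{2.1}$$
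where $f_{\mathcal P_*}$ is the Kullback-Leibler projection of $f$ on $\mathcal D_d^k$. No running time is guaranteed, and the behavior of the bias $\mathrm{KL}(f\|f_{\mathcal P_*})$ for general $f$ is left open.

**The bias term.** In high dimension the projection can be a poor target. Section 6 gives densities that satisfy all the hypotheses of [17] and for which, as $d\to\infty$,
$$\inf_{g\in\mathcal D_d^k}H^2(f,g)\to0\qquad\text{while}\qquad H^2(f,f_{\mathcal P_*})\to2.$$
An excellent independence structure exists, and the target of ISDE is asymptotically singular to $f$. We therefore ask whether a feasible algorithm can find a good independence structure whenever there is one, and how many observations it needs.

### 2.2 Robust estimation

**Without computational constraints.** The estimators of Birgé [4] and of Baraud and Birgé [3] have Hellinger loss within a constant factor of the distance to the model, plus a complexity term. Here their computation involves all partitions. Fast algorithms with Hellinger guarantees are known for other classes, such as mixtures of Gaussian or log-concave densities [10].

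**In polynomial time.** Diakonikolas et al. [11] introduced filtering. They learned binary product distributions from samples with a fraction $\epsilon$ of outliers, with total variation error $O(\sqrt{\epsilon\log(1/\epsilon)})$. Cheng et al. [8] treated Bayesian networks with a known graph, under balance conditions. Arulandu et al. [1] reduced Hellinger misspecification to contamination for mean estimation. We use the same kind of truncation.

For robust estimation of an $s$-sparse mean, a semidefinite relaxation succeeds with about $s^2$ samples [2]. There is evidence that efficient methods cannot reach the statistical optimum of about $s$ samples [12, 5]. Our filter and our hard instances build on these works. We know of no published polynomial-time estimator with a constant-factor Hellinger guarantee when the partition is unknown.

### 2.3 Goal of this work

Let $f$ be any density within squared Hellinger distance $\epsilon$ of a product of $\beta$-Hölder factors bounded above and below. Up to constants and logarithms, we prove the following.

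- The minimax risk is $\epsilon+d\,n^{-2\beta/(2\beta+k)}$ (proposition A.1, by classical arguments).
- A polynomial-time estimator with values in $\mathcal D_d^k$ attains this risk plus $d\,(\epsilon^2/n)^{2\beta/(4\beta+k)}$ (theorem 7.2).
- For every $k\ge2$, improving the extra term would solve a testing problem on which all low-degree statistics fail (theorem 7.3).
- On $[q]^d$, with no assumption at all, a polynomial-time estimator has loss $O(k^7)$ times $\min_{g\in\mathcal D_d^k}H^2(f,g)+d^2q^k/n$ (theorem 7.1).

Fix a small $\epsilon$ and ask for a loss that is a large constant times $\epsilon$. Then about $d^{\,1+k/(2\beta)}$ observations suffice statistically, whereas the low-degree threshold, which our algorithm attains, is $d^{\,2+k/(2\beta)}$. There is no such gap when $\epsilon=0$.

The failure of low-degree statistics is proved unconditionally. Extending it to all polynomial-time algorithms is the usual low-degree heuristic [13]. We do not prove that extension, and the heuristic is not valid for every problem [7].

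### 2.4 Organization of the paper

Section 3 decomposes the Hellinger risk. Section 4 states the regularity conditions and shows that a uniform control of the marginals lets a greedy rule find a good partition. Section 5 obtains this control in polynomial time. Section 6 constructs the hard instances, and section 7 states and proves the theorems.

## 3 HELLINGER RISK DECOMPOSITION

### 3.1 Selection among candidates

The sample $W$ will produce a list of candidate densities, and $Z$ will select one of them with the test of [3]. With the convention $0/0=0$, let
$$T(p,p')=\frac1n\sum_{i=1}^n\frac{\sqrt{p'}-\sqrt p}{\sqrt{p'}+\sqrt p}(Z_i).$$
The estimator $\hat f$ is a candidate $p$ that minimizes $\max_{p'}T(p,p')$, where $p'$ runs over the list. The next lemma is known [3], and we include its proof for completeness.

**Lemma 3.1 (Selection).** *For fixed $p,p'$ and $t>0$, with probability at least $1-e^{-t}$,*
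$$T(p,p')\le 2H^2(f,p)-\tfrac1{12}H^2(f,p')+13t/n.\tag{3.1}$$
*For a fixed list of $K$ candidates, with probability at least $1-Ke^{-t}$,*
$$H^2(f,\hat f)\le48\min_pH^2(f,p)+312\,t/n.$$

*Proof.* Let $\varphi$ be the function averaged in $T$, so that $|\varphi|\le1$. Put $u=(\sqrt p+\sqrt{p'})/2$, $H=H(f,p)$ and $H'=H(f,p')$. Then $2u\varphi=\sqrt{p'}-\sqrt p$, $\int u^2\varphi=0$, and $\|\sqrt f-u\|_2\le(H+H')/2$. Hence
$$\int f\varphi=\int(\sqrt f-u)^2\varphi+\frac{H^2-H'^2}2\le\frac32H^2-\frac16H'^2,\qquad \int f\varphi^2\le(H+H')^2 .$$
Bernstein's inequality bounds $T-\int f\varphi$ by $2\sqrt{(H^2+H'^2)t/n}+t/(3n)$, and (3.1) follows.

Let $p_*$ be the best candidate, and apply (3.1) to every pair $(p_*,p')$. Since $T$ is antisymmetric,
$$\tfrac1{12}H^2(f,\hat f)-2H^2(f,p_*)-\tfrac{13t}n\le T(\hat f,p_*)\le\max_{p'}T(p_*,p')\le2H^2(f,p_*)+\tfrac{13t}n.\qquad\square$$

### 3.2 Hellinger risk upper-bound

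Suppose the list contains a product $\prod_{S\in\mathcal P}v_S$, and let $g\in\mathcal D_d^k$. Lemma 3.1 and the triangle inequality give, with probability at least $1-\delta/2$ conditionally on $W$,
$$H^2(f,\hat f)\le144\Big[H^2(f,g)+H^2(g,g_{\mathcal P})+\sum_{S\in\mathcal P}H^2(g_S,v_S)\Big]+\frac{312\log(2K/\delta)}n.\tag{3.2}$$
The four terms are the bias, the error on the partition, the error on the marginals, and the selection error. The marginals to estimate are those of $g$, although the data come from $f$.

## 4 CONDITIONS AND OBJECTIVE

### 4.1 Regularity conditions

No condition is put on $f$. On finite alphabets, none is put on $g$ either.

On $[0,1]^d$, fix $A>0$, $L>1$, an integer $r\ge0$ and $0<\beta\le r+1$. Of these, the algorithm knows only $r$. Let $\mathcal G$ be the set of densities $g=\prod_{B\in\mathcal Q}g_B$, with $\mathcal Q\in\mathrm{Part}_d^k$, whose factors satisfy the two conditions below.

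**Bounding condition.** We have $e^{-A|B|}\le g_B\le e^{A|B|}$.

**Hölder regularity.** The partial derivatives of $g_B$ of order at most $\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

For $S\in\mathrm{Set}_d^k$, the marginal $g_S$ is a product of at most $k$ marginals of factors. Thus $c\le g_S\le C$, and $g_S$ is $\beta$-Hölder with constant $C$.

### 4.2 Objective

We look for densities $(v_S)_{S\in\mathrm{Set}_d^k}$ satisfying the uniform control
$$\max_{\mathcal P\in\mathrm{Part}_d^k}\ \sum_{S\in\mathcal P}H^2(v_S,g_S)\le\gamma.\tag{UC}$$
Given such a family, the integer program of ISDE can be replaced by a greedy rule in the style of Chow and Liu [9].

**Greedy partition.** For $2\le|T|\le k$, define the strength
$$s(T)=\min_{\emptyset\ne T'\subsetneq T}H\big(v_T,\ v_{T'}v_{T\setminus T'}\big).$$
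Start from the singletons and scan the sets $T$ by nonincreasing strength. If the current blocks meeting $T$ have at most $k$ elements in total, accept $T$ and merge them. Otherwise reject $T$. Call the resulting partition $\hat{\mathcal P}$. The *candidate* associated with $(v_S)$ is $\prod_{S\in\hat{\mathcal P}}v_S$.

**Proposition 4.1 (Greedy partition).** *If $g\in\mathcal D_d^k$ and (UC) holds, then $H^2(g,g_{\hat{\mathcal P}})\le144k^4\gamma$.*

*Proof.* Write $g=\prod_{B\in\mathcal Q}g_B$ and $e(S)=\max_{\emptyset\neq T\subset S}H(v_T,g_T)$. Within any partition, the maximizing subsets are disjoint and can be completed by singletons to a partition. So $\sum_{S\in\mathcal P}e(S)^2\le\gamma$ for every $\mathcal P\in\mathrm{Part}_d^k$.

Let $s_*(T)$ be the strength computed from the marginals of $g$. Then $|s(T)-s_*(T)|\le3e(T)$. Say that $T$ is *cut* if it lies in no block of $\hat{\mathcal P}$. For $B\in\mathcal Q$, let $\sigma_B$ be the largest value of $s_*(T)$ over the cut sets $T\subset B$, or $0$ if there is none.

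*Bound on $\sigma_B$.* A cut set $T\subset B$ was rejected. Since $|B|\le k$, some block meeting $T$ at that moment was not contained in $B$. That block is connected by previously accepted sets, so one of them, $T_0$, meets both $B$ and its complement. Thus $s_*(T_0)=0$ and $s(T_0)\ge s(T)$. If $S$ is the block of $\hat{\mathcal P}$ containing $T_0$, then $S$ meets $B$ and
$$s_*(T)\le3e(B)+3e(S).$$
Each $S$ meets at most $k$ blocks of $\mathcal Q$. Therefore $\sum_B\sigma_B^2\le18(1+k)\gamma\le36k\gamma$.

*From $\sigma_B$ to the distance.* We claim that for every nonempty $T\subset B$, $g_T$ is within distance $(|T|-1)\sigma_B$ of a density that factorizes along $\hat{\mathcal P}$. This is clear if $T$ is not cut. Otherwise $g_T$ is within $\sigma_B$ of some $g_{T'}g_{T\setminus T'}$, and we apply induction to the two factors.

Take $T=B$. Each of the at most $k$ factors of the approximating density is within $k\sigma_B$ of the corresponding marginal of $g_B$. Hence
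$$H\Big(g_B,\prod_{S\in\hat{\mathcal P}}g_{B\cap S}\Big)\le(1+\sqrt k)k\sigma_B\le2k^{3/2}\sigma_B.$$
Since $g_{\hat{\mathcal P}}=\prod_B\prod_Sg_{B\cap S}$, summing the squares over $B$ finishes the proof. $\square$

## 5 UNIFORM ESTIMATION OF THE MARGINALS

In sections 5.1 to 5.3 the data lie in $[q]^d$, and $M=q^k$.

### 5.1 The filter

**Features.** The vector $\Phi(x)$ has one block $\Phi_S(x)\in\mathbb R^{[q]^S}$ for each $S\in\mathrm{Set}_d^k$, namely the indicator vector of $x_S$. Matrices are split into blocks $X_{SS'}$ accordingly. For $X\succeq0$ we write $\|y\|_X^2=y^\top Xy$. A vector $z$ is *structured* if there is $\mathcal P\in\mathrm{Part}_d^k$ with $z_S=0$ for all $S\notin\mathcal P$.

**Relaxation.** We would like to discard observations until no structured direction has large variance. As there are too many partitions to search, we use a convex relaxation. Let $\mathcal C$ be the cone of matrices $X\succeq0$ for which there are matrices $V_{S,S'}$, $S\ne S'$, such that
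$$\begin{pmatrix}V_{S,S'}&X_{SS'}\\X_{S'S}&V_{S',S}\end{pmatrix}\succeq0,\qquad\sum_{S'\ni u,\ S'\ne S}V_{S,S'}\preceq X_{SS}\quad\text{for all }S\text{ and }u\in[d].\tag{5.1}$$
If $z$ is structured along $\mathcal P$, then $zz^\top\in\mathcal C$: take $V_{S,S'}=z_Sz_S^\top\mathbf 1\{S'\in\mathcal P\}$. The cone is invariant under rescaling of the coordinates. This will let us normalize by the unknown marginals of $g$ in the analysis.

**Algorithm.** We use the reweighting scheme of [11, 19] over this cone. For each dyadic $\gamma\in[1/n,1]$, start from $\omega_1=\dots=\omega_n=1$ and repeat the following steps.

1. Put $\bar\omega_i=\omega_i/\sum_j\omega_j$. Record the distribution $\mu$ that gives mass $\bar\omega_i$ to $W_i$.
2. With $t_i=\|\Phi(W_i)-\mathbb E_\mu\Phi\|_X^2$, maximize $\lambda(X)=\sum_i\bar\omega_it_i$, up to an additive error $1$, over the $X\in\mathcal C$ such that
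$$\sum_{S}\sum_{b\in[q]^S}\mu_S(b)X_{SS}(b,b)\le1,\qquad\sum_{S\ni u}\max_bX_{SS}(b,b)\le\frac1\gamma\quad(u\in[d]).\tag{5.2}$$
3. Replace each positive $\omega_i$ by $\omega_i\big(1-t_i/\max_{j:\,\omega_j>0}t_j\big)$.

Stop if $\lambda(X)=0$ or if all weights vanish. Each update sets a weight to zero, so at most $n$ distributions are recorded for each $\gamma$.

Step 2 is a semidefinite program. Its feasible set has polynomial diameter and contains a ball of inverse-polynomial radius, centered at small multiples of the identity. The running time is therefore polynomial in $n$, $S_d^k$ and $M$.

### 5.2 Concentration

Fix $g=\prod_{B\in\mathcal Q}g_B\in\mathcal D_d^k$ with $H^2(f,g)\le\epsilon$, and $\tau$ with $\ell/n\le\tau\le1/(dM)$. They are used only in the analysis. Define
$$\tau'=\tau+\min_{S,b}g_S(b),\qquad R_S=\mathrm{diag}(g_S+\tau),\qquad N(X)=\sum_S\mathrm{Tr}(R_SX_{SS}),$$
and $N(z)=N(zz^\top)$. Write $S\sim S'$ if $S$ and $S'$ meet a common block of $\mathcal Q$.

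**Lemma 5.1 (From pairs to the cone).** *Let $\Sigma$ be symmetric, and suppose that for all $S,S'$*
$$\|R_S^{-1/2}\Sigma_{SS'}R_{S'}^{-1/2}\|_{\rm op}\le\alpha_{SS'}:=\alpha\mathbf 1\{S\sim S'\}+\alpha'.$$
*Then $\mathrm{Tr}(X\Sigma)\le2(k^2\alpha+d\alpha')N(X)$ for every $X\in\mathcal C$.*

*Proof.* In a positive semidefinite $2\times2$ block matrix, the nuclear norm of the off-diagonal block is at most half the trace. We apply this to (5.1), after conjugating by $\mathrm{diag}(R_S,R_{S'})^{1/2}$. This gives
$$\mathrm{Tr}(X\Sigma)\le\sum_S\Big[\alpha_{SS}\mathrm{Tr}(R_SX_{SS})+\sum_{S'\ne S}\alpha_{SS'}\mathrm{Tr}(R_SV_{S,S'})\Big].$$
The blocks of $\mathcal Q$ that meet $S$ cover at most $k^2$ features, and every $S'\sim S$ contains one of them. Every $S'$ contains one of the $d$ features. By the second condition in (5.1), the bracket is at most $\big((k^2+1)\alpha+(d+1)\alpha'\big)\mathrm{Tr}(R_SX_{SS})$. $\square$

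Let $Y=\Phi-\mathbb E_g\Phi$ and $a=\min(1,4g/f)$. Put $Y_i=Y(W_i)$ and $a_i=a(W_i)$. We treat a fraction $a_i$ of observation $i$ as an inlier and the rest as an outlier.

**Lemma 5.2 (Inliers).** *With probability at least $1-\delta/2$, for all $X\in\mathcal C$ and all structured $z$,*
$$\frac1n\sum_i(1-a_i)\le\eta,\qquad\frac1n\sum_ia_i\|Y_i\|_X^2\le\kappa N(X),\qquad\Big(\frac1n\sum_ia_i\langle z,Y_i\rangle\Big)^2\le\nu N(z),\tag{5.3}$$
*where, for a universal $C\geq 1$,*
$$\eta=C\Big(\epsilon+\frac\ell n\Big),\qquad\kappa=C\Big(k^2+d\sqrt{\frac{M\ell}n}+\frac{d\ell}{n\tau'}\Big),\qquad\nu=C(k^2\epsilon+dM\tau).$$

*Proof.* We use the matrix Bernstein inequality [20, Theorem 1.6] in the following form. Let $\Xi$ be a random matrix with at most $M$ rows and columns. Suppose $\|\Xi\|_{\rm op}\le u$, and that $\mathbb E\,\Xi\Xi^\top$ and $\mathbb E\,\Xi^\top\Xi$ have norm at most $v$. Then, outside an event of probability $2Me^{-t}$, the mean of $n$ independent copies is within $C(\sqrt{vt/n}+ut/n)$ of $\mathbb E\,\Xi$ in operator norm. Since $M\le n$, the choice $t=4\ell$ covers all the union bounds below.

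*First bound.* Where $f>4g$, we have $f\le4(\sqrt f-\sqrt g)^2$. So $\mathbb E(1-a_i)=\int(f-4g)_+\le4\epsilon$, and Bernstein's inequality applies.

*Second bound.* Put $\tilde Y_S=R_S^{-1/2}Y_S$. Then
$$\mathbb E_g\tilde Y_S\tilde Y_S^\top\preceq I,\qquad\|\tilde Y_S\|^2\le1/\tau'+1\le3/\tau'.$$
Under $g$, the centered vectors $\tilde Y_S$ and $\tilde Y_{S'}$ are independent unless $S\sim S'$. Lemma 5.1 with $\alpha=1$ and $\alpha'=0$ gives
$$\mathbb E_g\|Y\|_X^2\le2k^2N(X).\tag{5.4}$$
Since $af\le4g$, it follows that $\mathbb E\,a_i\|Y_i\|_X^2\le8k^2N(X)$.

For the deviation, take $\Xi=a\tilde Y_S\tilde Y_{S'}^\top$ and $u=3/\tau'$. Using $af\le4g$ again, we may take $v=12/\tau'$ in all cases. When $S\not\sim S'$, independence allows $v=4M$. As $n\tau'\ge\ell$, lemma 5.1 applies to $\frac1n\sum_ia_iY_iY_i^\top$ minus its mean, with
$$\alpha=C,\qquad\alpha'=C\big(\sqrt{M\ell/n}+\ell/(n\tau')\big).$$

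*Third bound.* From $af=\min(f,4g)$ we get $(af-g)^2\le9g(\sqrt f-\sqrt g)^2$. By Cauchy–Schwarz and (5.4),
$$\big(\mathbb E\,a_i\langle z,Y_i\rangle\big)^2=\Big(\int(af-g)\langle z,Y\rangle\Big)^2\le18k^2\epsilon N(z).$$
By Bernstein's inequality, the coordinate $(S,b)$ of $\frac1n\sum_ia_iY_i$ is within $C\sqrt{(g_S(b)+\tau)\ell/n}$ of its mean. A structured vector has at most $dM$ nonzero coordinates, and we conclude by Cauchy–Schwarz. $\square$

### 5.3 Uniformity over $\mathrm{Part}_d^k$

**Proposition 5.3 (Uniform control).** *Let $g\in\mathcal D_d^k$ satisfy $H^2(f,g)\le\epsilon$, let $\tau\ge\ell/n$, and put*
$$\Gamma=\epsilon\Big(1+d\sqrt{\frac{M\ell}n}+\frac{d\ell}{n\tau'}\Big)+dM\tau.$$
*If $k^3\Gamma\le c$, then with probability at least $1-\delta/2$ the marginals of some recorded $\mu$ satisfy (UC) with $\gamma\le Ck^3\Gamma$.*

*Proof.* We work on the event (5.3). Put $\gamma_0=3(\nu+\eta\kappa)+dM\tau$. Since $\kappa\ell/n\le Ck^2d\tau$, we have $1/n\le\gamma_0\le Ck^2\Gamma$. For $c$ small enough, $\eta\le1/20$, and one of the dyadic parameters satisfies $100k\gamma_0\le\gamma\le200k\gamma_0$. We follow the run with this parameter.

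Call the weights *safe* if no more inlier weight than outlier weight has been removed:
$$\sum_ia_i(1-\omega_i)\le\sum_i(1-a_i)(1-\omega_i).$$
The initial weights are safe. For safe weights both sides are at most $\eta n$. Hence $\sum_i\omega_i\ge9n/10$, and
$$\eta_\mu:=\sum_i\bar\omega_i(1-a_i)\le\tfrac{10}9\eta\le\tfrac1{18}.$$
For structured $z$, (5.3) and Cauchy–Schwarz on the removed inlier weight give
$$\Big|\sum_i\bar\omega_ia_i\langle z,Y_i\rangle\Big|\le\tfrac{10}9\big(\sqrt\nu+\sqrt{\eta\kappa}\big)\sqrt{N(z)}\le\sqrt{\gamma_0N(z)}.\tag{5.5}$$
The vector $\bar Y=\sum_i\bar\omega_iY_i$ has blocks $\mu_S-g_S$ and satisfies the identity
$$(1-\eta_\mu)\bar Y=\sum_i\bar\omega_ia_iY_i+\sum_i\bar\omega_i(1-a_i)(Y_i-\bar Y).\tag{5.6}$$

*Step 1: for safe weights, every $X\in\mathcal C$ satisfying (5.2) has $N(X)\le3$.* The difficulty is that $\mu$ may miss values that $g$ charges. Let $m_S$ be the $g_S$-mass of $\{b:g_S(b)>2\mu_S(b)\}$. Given a partition $\mathcal P$, let $z$ be the structured vector formed by the indicators of these sets, and let $m=\sum_{S\in\mathcal P}m_S$. Then $N(z)\le m+\gamma_0$ and
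$$\sum_i\bar\omega_ia_i\langle z,Y_i\rangle\le\frac m2-(1-\eta_\mu)m\le-\frac49m.$$
By (5.5), $(4m/9)^2\le\gamma_0(m+\gamma_0)$, so $m\le6\gamma_0$.

Put $\pi_S=\gamma\max_bX_{SS}(b,b)$, so that $\sum_{S\ni u}\pi_S\le1$ for every $u$. Pick disjoint sets greedily, by nonincreasing $m_S$. Every $S$ meets a picked set $S'$ with $m_{S'}\ge m_S$, and the sets meeting a given $S'$ have total $\pi$-weight at most $k$. Hence $\sum_S\pi_Sm_S\le6k\gamma_0$. Also $\sum_S\pi_S\le d$. It follows that
$$N(X)\le2+\frac1\gamma\sum_S\pi_S(m_S+M\tau)\le2+\frac{7k\gamma_0}\gamma\le3.$$

*Step 2: safe weights remain safe if the computed value $\lambda$ is at least $144\kappa$.* By step 1 and (5.3), $\sum_i\bar\omega_ia_i\|Y_i\|_X^2\le4\kappa$. Then (5.6) gives $\frac{17}{18}\|\bar Y\|_X\le2\sqrt\kappa+\sqrt{\lambda/18}$. Since $t_i=\|Y_i-\bar Y\|_X^2$,
$$\Big(\sum_i\bar\omega_ia_it_i\Big)^{1/2}\le2\sqrt\kappa+\|\bar Y\|_X\le5\sqrt\kappa+\tfrac14\sqrt\lambda\le\tfrac23\sqrt\lambda.$$
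Inliers thus carry less than half of $\sum_i\bar\omega_it_i$. The update removes weight proportionally to $\bar\omega_it_i$, so safety is preserved.

*Step 3: conclusion.* Safe weights cannot all vanish. So the run reaches safe weights at which the computed value is below $144\kappa$. At that iteration, $\lambda(X)\le145\kappa$ for every feasible $X$.

Fix a partition $\mathcal P$. Let $z$ be structured with $z_S=(\mu_S-g_S)/(\mu_S+g_S)$ for $S\in\mathcal P$, and put
$$\Delta=\langle z,\bar Y\rangle=\sum_{S\in\mathcal P}\sum_b\frac{(\mu_S(b)-g_S(b))^2}{\mu_S(b)+g_S(b)}\ \ge\ \sum_{S\in\mathcal P}H^2(\mu_S,g_S).$$
Suppose $\Delta>\gamma$. The entries of $z$ lie in $[-1,1]$, so $zz^\top/\Delta$ satisfies (5.2). By step 1, $N(z)\le3\Delta$. Now take the inner product of (5.6) with $z$, and use (5.5) and Cauchy–Schwarz:
$$\tfrac{17}{18}\Delta\le\sqrt{3\gamma_0\Delta}+\sqrt{145\,\eta_\mu\kappa\Delta}\le(\sqrt3+\sqrt{54})\sqrt{\gamma_0\Delta}.$$
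This gives $\Delta\le100\gamma_0\le\gamma$, a contradiction. $\square$

### 5.4 From finite alphabets to smooth densities

**Random binning.** Histograms cannot exploit smoothness beyond $\beta=1$, so we randomize the bins. Cut $[0,1]$ into $1/h$ intervals of length $h$. A coordinate at relative position $y\in[0,1]$ in interval $i$ is replaced by the letter $(i,j)$, where $j\sim\mathrm{Binomial}(r,y)$. This is done independently for all coordinates and observations. The alphabet has size $q=(r+1)/h$.

Let $\bar f$ and $\bar g$ be the laws obtained from $f$ and from $g\in\mathcal G$. Let $K_b(x)$ be the probability that $x\in[0,1]^S$ yields $b\in[q]^S$, so that $\int K_b=q^{-|S|}$. Then
$$\bar g\in\mathcal D_d^k,\qquad H(\bar f,\bar g)\le H(f,g),\qquad c\le q^{|S|}\bar g_S\le C.$$

**Reconstruction.** On a cube $I$ of the grid, the functions $K_b$ supported by $I$ are the Bernstein basis of the polynomials of degree at most $r$ in each variable. So there is a unique piecewise polynomial $u_S$ of this type with $\int u_SK_b=\mu_S(b)$ for all $b$.

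Cut each cube into subcubes of side $h/n$. Let $\tilde u_S$ be the step function equal, on each subcube, to the positive part of $u_S$ at its center. Put $v_S=\tilde u_S/\int\tilde u_S$, or $v_S=1$ if $\tilde u_S=0$. All the integrals needed by the greedy rule are then finite sums.

**Lemma 5.4 (Reconstruction).** *For $g\in\mathcal G$ and $S\in\mathrm{Set}_d^k$,*
$$H^2(v_S,g_S)\le C\big(H^2(\mu_S,\bar g_S)+h^{2\beta}+n^{-2\min(\beta,1)}\big).$$

*Proof.* Fix a cube $I$, and let $b$ range over the letters attached to it. By scaling and equivalence of norms, every polynomial $u$ of the above type satisfies $\sup_I|u|\le C\max_bq^{|S|}|\int uK_b|$. We apply this to $u_S$ minus a Taylor polynomial of $g_S$, which is within $Ch^\beta$ of $g_S$ on $I$. With $\delta_I=\max_bq^{|S|}|\mu_S(b)-\bar g_S(b)|$, we obtain
$$\sup_I|\tilde u_S-g_S|\le C\big(\delta_I+h^\beta+n^{-\min(\beta,1)}\big).$$
For $y\ge0$ and $y'\in[c,C]$, the quantity $(\sqrt y-\sqrt{y'})^2$ is within constant factors of $\min(|y-y'|,|y-y'|^2)$. We use this once in each direction, together with $hq=r+1$:
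$$\int_I\big(\sqrt{\tilde u_S}-\sqrt{g_S}\big)^2\le C\sum_b\Big(\sqrt{\mu_S(b)}-\sqrt{\bar g_S(b)}\Big)^2+Ch^{|S|}\big(h^{2\beta}+n^{-2\min(\beta,1)}\big).$$
Now sum over $I$. Normalization at most doubles the $L_2$ distance to the unit vector $\sqrt{g_S}$. $\square$

## 6 HARD INSTANCES

### 6.1 Construction

Let $s=\lfloor d/k\rfloor$, let $1/h$ be an integer, and let $\psi$ be a nonzero function supported by $[0,1]$ with $|\psi|\le1$ and $\int\psi=0$.

The parameter $\theta$ consists of a uniformly random partition $\mathcal Q$ of $[sk]$ into blocks of size $k$, and of independent uniform signs $\sigma_{B,j}$ for $B\in\mathcal Q$ and $j\in\{0,\dots,1/h-1\}^B$. For an amplitude $\zeta\in(0,1/2]$, put
$$\phi_B(x)=\sum_j\sigma_{B,j}\prod_{u\in B}\psi(x_u/h-j_u),\qquad g_\theta=\prod_{B\in\mathcal Q}(1+\zeta\phi_B).$$
If $\psi$ is a fixed smooth function on $\mathbb R$ and $\zeta\le ch^\beta$, then $g_\theta\in\mathcal G$.

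As in [12], we hide the signal with a rare component that cancels its first moment. Let $0<\epsilon\le1$, $w=\epsilon/2$ and $\zeta\le w$. Let $\xi$ equal $1$ with probability $1-w$, and $-(1-w)/w$ with probability $w$. Then $\mathbb E\xi=0$, and $|\mathbb E\xi^j|\le w^{1-j}$ for $j\ge2$. Define the density
$$f_\theta=\mathbb E_\xi\prod_{B\in\mathcal Q}(1+\xi\zeta\phi_B)=1+\sum_{\mathcal A\subset\mathcal Q,\ |\mathcal A|\ge2}\mathbb E\big[\xi^{|\mathcal A|}\big]\,\zeta^{|\mathcal A|}\prod_{B\in\mathcal A}\phi_B.\tag{6.1}$$

**Proposition 6.1 (A structure invisible in small marginals).** *Every marginal of $f_\theta$ on fewer than $2k$ features is uniform. Moreover,*
$$H^2(f_\theta,g_\theta)\le\epsilon,\qquad H^2(g_\theta,1)\ge2-2\exp\big(-s\zeta^2\|\psi\|_2^{2k}/12\big).$$

*Proof.* Each $\phi_B$ integrates to zero in each of its variables, so the first claim follows from (6.1). Next, $\int|f_\theta-g_\theta|\le2w$. Finally, $(\sqrt{1+y}-1)^2\ge y^2/6$ for $|y|\le1$, and $\int\phi_B^2=\|\psi\|_2^{2k}$. We conclude by the multiplicativity of $1-H^2/2$. $\square$

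The choice $h=1$, $\epsilon=d^{-1/3}$, $\zeta=c\epsilon$ gives the example of section 2.1. Indeed, $(f_\theta)_{\mathcal P}=1$ for every $\mathcal P\in\mathrm{Part}_d^k$, while $s\zeta^2\to\infty$. The population marginals on fewer than $2k$ features do not distinguish $f_\theta$ from the uniform density. This is why the filter looks at pairs of subsets.

### 6.2 Low-degree statistics

Following [6], a statistic $F$ of the $2n$ observations has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations. This includes all polynomials of degree $D$ in any square-integrable features of the observations with finite moments.

Under $\mathbb P_0$ the observations are uniform. Under $\mathbb P_1$ we draw $\theta$ and then sample from $f_\theta$.

**Proposition 6.2 (Low-degree bound).** *Let $k\ge2$, let $D\ge\max(2,\log d)$ be an integer, and suppose $\zeta^2\le\epsilon^2/(16D)$. Every $F$ of degree at most $D$ satisfies*
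$$(\mathbb E_1F-\mathbb E_0F)^2\le\mathrm{Var}_0(F)\,\Big[\exp\big(1400\,D^3nh^k\zeta^4/\epsilon^2\big)-1\Big].$$

*Proof.* Let $\theta,\theta'$ be independent, and put $\chi=\int f_\theta f_{\theta'}-1$. The likelihood ratio is the sum, over $I\subset[2n]$, of $\mathbb E_\theta\prod_{i\in I}(f_\theta(x_i)-1)$. Under $\mathbb P_0$ these terms are orthogonal, with squared norms $\mathbb E\chi^{|I|}$. Those with $|I|>D$ are orthogonal to $F$. Hence
$$(\mathbb E_1F-\mathbb E_0F)^2\le\mathrm{Var}_0(F)\sum_{t=1}^D\binom{2n}t\mathbb E\chi^t\le\mathrm{Var}_0(F)\big(e^{2n\|\chi\|_D}-1\big),$$
where $\|\chi\|_D=(\mathbb E|\chi|^D)^{1/D}$.

Call $U\subset[sk]$ *common* if it is a union of blocks in both $\mathcal Q$ and $\mathcal Q'$, and put $j(U)=|U|/k$. Two products from (6.1) are orthogonal unless they involve the same features. Thus
$$\chi=\sum_{U\text{ common},\ j(U)\ge2}\big(\mathbb E\xi^{j(U)}\big)^2\zeta^{2j(U)}\rho_U,\qquad\rho_U=\int\prod_{B\in\mathcal Q,\,B\subset U}\phi_B\prod_{B'\in\mathcal Q',\,B'\subset U}\phi'_{B'}.$$

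*The signs.* Fix the two partitions, and all signs except those of two blocks of $\mathcal Q$ inside $U$. Then $\rho_U$ is a bilinear form in the remaining signs, with $h^{-2k}$ coefficients of absolute value at most $h^{2k}$. Its $L_2$ norm is at most $h^k$. For a polynomial of degree two in uniform signs, the $L_D$ norm is at most $D-1$ times the $L_2$ norm [15, Theorem 9.21].

Put $\alpha=\zeta^2/w^2\le1/(4D)$. Conditionally on the partitions, the $L_D$ norm of $\chi$ is therefore at most
$$Dh^kw^2\alpha^2\sum_{U\text{ common},\ j(U)\ge2}\alpha^{j(U)-2}.$$

*The partitions.* The common sets form an algebra. Let $J$ be its number of atoms. A union of $i$ atoms has $j(U)\ge i$, so the last sum is at most
$$J+\sum_{i\ge2}\binom Ji\alpha^{i-2}\le J^2e^{\alpha J}.$$
There are $2^J$ common sets. Since $\binom{ks}{kj}\ge\binom sj^k$ and $k\ge2$,
$$\mathbb E\,2^J=\sum_{j=0}^s\binom sj^2\Big/\binom{ks}{kj}\le s+1\le e^D.$$
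From $J\le8De^{J/(8D)}$ we get $(J^2e^{\alpha J})^D\le(8D)^{2D}e^{J/2}\le(8D)^{2D}2^J$. Altogether,
$$\|\chi\|_D\le64e\,D^3h^k\zeta^4/w^2\le700\,D^3h^k\zeta^4/\epsilon^2.\qquad\square$$

## 7 THEOREMS

On $[q]^d$, the estimator runs the filter on $W$, forms the greedy candidate from the marginals of each recorded $\mu$, and selects one candidate using $Z$.

**Theorem 7.1 (Finite alphabets).** *This estimator belongs to $\mathcal D_d^k$ and is computed in time polynomial in $n$, $S_d^k$ and $q^k$. Let $f$ be any distribution on $[q]^d$, and let $\epsilon=\min_{g\in\mathcal D_d^k}H^2(f,g)$. With probability at least $1-\delta$,*
$$H^2(f,\hat f)\le Ck^7\Big(\epsilon+d\sqrt{\frac{\epsilon q^k\ell}n}+\frac{dq^k\ell}n\Big)\le 2Ck^7\Big(\epsilon+\frac{d^2q^k\ell}n\Big),$$
*where $C$ is universal.*

*Proof.* Take $\tau=\max\big(\ell/n,\sqrt{\epsilon\ell/(Mn)}\big)$ in proposition 5.3. As $\tau'\ge\tau$, $\Gamma$ is at most a constant times the first parenthesis. If $k^3\Gamma>c$, the bound is trivial. Otherwise, with probability at least $1-\delta/2$, some recorded $\mu$ satisfies (UC) with $\gamma\le Ck^3\Gamma$. Apply proposition 4.1 and (3.2), with $\log(2K/\delta)\le C\ell$. $\square$

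On $[0,1]^d$, the estimator bins $W$ at every dyadic $h\in[1/n,1]$ and runs the filter. From each recorded $\mu$ it reconstructs $(v_S)$ and forms the greedy candidate. It then selects among all candidates using $Z$.

**Theorem 7.2 (Polynomial-time rate).** *This estimator belongs to $\mathcal D_d^k$ and has only $k$ and $r$ as parameters. For fixed $k$ and $r$, it is computed in time polynomial in $n$ and $d$. Let $f$ be any density with $H^2(f,g)\le\epsilon$ for some $g\in\mathcal G$. With probability at least $1-\delta$,*
$$H^2(f,\hat f)\le C\left[\epsilon+d\Big(\frac\ell n\Big)^{\frac{2\beta}{2\beta+k}}+d\Big(\frac{\epsilon^2\ell}n\Big)^{\frac{2\beta}{4\beta+k}}\right].$$

*Proof.* We may assume that the bracket is below a small constant, since the bound is trivial otherwise. Take the dyadic $h\in[h_0,2h_0)$, where
$$h_0=\max\Big\{(\ell/n)^{\frac1{2\beta+k}},\ (\epsilon^2\ell/n)^{\frac1{4\beta+k}}\Big\}.$$
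Since $M=((r+1)/h)^k$, both $M\ell/n$ and $\epsilon\sqrt{M\ell/n}$ are at most $Ch^{2\beta}$.

Apply proposition 5.3 to $\bar f$ and $\bar g$ with $\tau=\ell/n$. Here $\tau'\ge c/M$, so $\Gamma\le C(\epsilon+dh^{2\beta})$. We also have $n^{-\min(\beta,1)}\le h^\beta$. By lemma 5.4, with probability at least $1-\delta/2$, one of the reconstructed families satisfies (UC) for $g$ with $\gamma\le C(\epsilon+dh^{2\beta})$. Proposition 4.1 and (3.2) finish the proof. $\square$

Under the hypotheses of [17] one may take $\epsilon=\mathrm{KL}(f\|f_{\mathcal P_*})$, or $2$ if this is smaller. Both remainder terms then decrease faster than the one in (2.1). The two results are not nested, since (2.1) concerns a stronger loss and has leading constant one.

The third term exceeds the second only when $\epsilon\ge n^{-\beta/(2\beta+k)}$, up to logarithms. The next theorem covers this range.

**Theorem 7.3 (Low-degree lower bound).** *There are constants $c_1,c_2,C_1>0$ with the following property. Let $k\ge2$ and $d\ge2k$, let $n^{-\beta/(2\beta+k)}\le\epsilon\le1$, and let $D\ge\max(2,\log d)$ be an integer. Put*
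$$\rho=\min\Big\{1,\ \frac d{D^2}\Big(\frac{\epsilon^2}n\Big)^{\frac{2\beta}{4\beta+k}}\Big\},$$
*and suppose $\rho\ge C_1\epsilon$. Then the parameters of section 6 can be chosen so that:*

1. *For every $\theta$, we have $g_\theta\in\mathcal G$, $H^2(f_\theta,g_\theta)\le\epsilon$ and $H^2(f_\theta,1)\ge c_1\rho$.*
2. *Every statistic $F$ of degree at most $D$ satisfies $(\mathbb E_1F-\mathbb E_0F)^2\le\mathrm{Var}_0(F)/D$.*
3. *Suppose an estimator based on $n$ observations has loss at most $c_2\rho$, with probability at least $0.9$, under every $f_\theta$. Then one run of it, followed by $n$ evaluations of its output, tests $\mathbb P_0$ against $\mathbb P_1$ with error probabilities at most $0.05$ and $0.15$.*

*Proof.* Take $\psi$ smooth, $1/h=\lceil(n/\epsilon^2)^{1/(4\beta+k)}\rceil$, and $\zeta=c_0h^\beta/D$ with $c_0$ small. Then $g_\theta\in\mathcal G$. The lower bound on $\epsilon$ gives $h^\beta\le\epsilon$, hence $\zeta^2\le\epsilon^2/(16D)$.

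*Proof of 1.* Proposition 6.1 gives $H^2(g_\theta,1)\ge c\rho$ and $H^2(f_\theta,g_\theta)\le\epsilon$. We conclude by the triangle inequality, for $C_1$ large.

*Proof of 2.* We have $nh^k\zeta^4/\epsilon^2\le c_0^4/D^4$, and proposition 6.2 applies.

*Proof of 3.* Compute the estimator $\tilde f$ from $W$, and reject $\mathbb P_0$ when $T(1,\tilde f)>39/n$. By (3.1) with $t=3$, this has probability at most $0.05$ under $\mathbb P_0$. Under $f_\theta$, we apply (3.1) to $T(\tilde f,1)=-T(1,\tilde f)$. With probability at least $0.85$,
$$T(1,\tilde f)\ge\frac{c_1\rho}{12}-2c_2\rho-\frac{39}n.$$
Since $\rho\ge C_1\epsilon\ge C_1/n$, this exceeds $39/n$ for $c_2=c_1/48$ and $C_1$ large. $\square$

Take $D$ polylogarithmic in $nd$. Theorem 7.3 and proposition A.1 then match theorem 7.2, up to logarithms, in all regimes of $(n,d,\epsilon)$.

The construction also accounts for the factor $d^2$ in theorem 7.1. Take $h=1$ and $\psi=\pm1$ on the two halves of $[0,1]$, so that the data are binary. For $\epsilon\ge n^{-1/2}$, put $\zeta^2=c\epsilon/(D^2\sqrt n)$. By propositions 6.1 and 6.2, low-degree statistics miss a structure at squared distance $c\min\{1,\epsilon d/(D^2\sqrt n)\}$ from the uniform law. For small $\epsilon$, this is much larger than $\epsilon$ until $n$ approaches $d^2/D^4$.

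## 8 CONCLUSION

A polynomial-time algorithm can find an independence structure whose Hellinger error is within a dimension-free factor of the best one, even when the Kullback-Leibler projection is nearly singular to the data. Our algorithm pays the extra term $d(\epsilon^2/n)^{2\beta/(4\beta+k)}$. Exhaustive search avoids this term, and low-degree methods cannot.

Three questions remain. Can the lower bound be derived by reduction from a standard hardness assumption? Can $\sqrt\epsilon$ be replaced by $\epsilon$ in theorem 7.1, as proposition 5.3 allows when the marginals of $g$ are at least a constant times $q^{-k}$? Can the factor $k^7$ be replaced by a universal constant?

## A Minimax risk without computational constraints

For $0\le\epsilon\le1$, let $\mathcal R$ be the minimax expected squared Hellinger loss from $n$ observations, over the densities $f$ with $H^2(f,g)\le\epsilon$ for some $g\in\mathcal G$.

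**Proposition A.1 (Minimax risk).**
$$c\min\Big\{1,\ \epsilon+d\,n^{-\frac{2\beta}{2\beta+k}}\Big\}\le\mathcal R\le C\Big(\epsilon+d\,n^{-\frac{2\beta}{2\beta+k}}+\frac{d\log d}n\Big).$$

*Proof.* *Upper bound.* For $t\le1$, the admissible factors on a block have a $t$-net in the supremum norm with at most $\exp(Ct^{-k/\beta})$ elements [22, Theorem 2.7.1]. Taking products over all partitions gives at most $d^d\exp(Cdt^{-k/\beta})$ densities. By the bounding condition, one of them is within squared distance $Cdt^2$ of $g$. Apply lemma 3.1 to this list, with net radius $n^{-1/(2\beta+k)}$, and integrate the tail.

*Lower bound.* Fix $\mathcal Q$ in section 6.1, and let the $m=sh^{-k}$ signs vary. If two sign vectors differ in $j$ places, then $H^2(g_\theta,g_{\theta'})$ is within constant factors of $\min(1,j\zeta^2h^k)$.

Suppose $n\zeta^2h^k\le c$. Then neighboring $n$-sample laws are within squared Hellinger distance $1$. By Assouad's lemma [21, Theorem 2.12], every estimator of the signs has worst-case expected Hamming error at least $cm$. Round a density estimator to the nearest $g_\theta$, and use
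$$\min(1,j\zeta^2h^k)\ge\frac jm\min(1,s\zeta^2).$$
Its worst-case risk is then at least $c\min(1,d\zeta^2)$.

For the second term, take $1/h=\lceil n^{1/(2\beta+k)}\rceil$ and $\zeta=ch^\beta$, so that $g_\theta\in\mathcal G$. For the first term, take $h=1/n$ and $\zeta^2=c\epsilon/d$, so that $H^2(g_\theta,1)\le\epsilon$ with $1\in\mathcal G$. $\square$
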